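\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Om}{\overline\Omega}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[Spectral Convergence of RFM for Edge Singularities]{Spectral Convergence of Random Feature Method for Edge Singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solutions of elliptic problems are typically singular along the edges of the domain, and for such solutions the theory of the random feature method (RFM) gives only algebraic rates. We first prove that $N$ independent $\tanh$ features, forming one global hidden layer, resolve the vertex, edge, and higher-dimensional face singularities of any convex polytope in $\R^d$. For weighted analytic targets that are singular on the faces of dimension at most $k$, the error is $\exp(-cN^{1/(d+k+1)})$ with high probability, and no $N$-dimensional space achieves a larger power of $N$. The sampling law is explicit and independent of the target. Second, we show that flatness matters as much as convexity. For a singularity along a curved edge of a convex body, as along a reentrant edge, networks with one hidden layer converge at most algebraically, whatever their activation and weights. Fourier features have this limitation even on flat edges. Finally, for the Poisson problem on a convex polytope, we prove that the RFM solution converges like $\exp(-cN^{1/(2d-1)})$, which for $d=3$ is the rate of anisotropic $hp$-finite elements. Thus one hidden layer is spectrally accurate for $-\Delta u=1$ on a cube, and cannot be on a cylinder.
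\end{abstract}

\maketitle

\section{Introduction}

The random feature method (RFM) solves a partial differential equation in the span of $N$ functions $\sigma(w_j\cdot x+b_j)$ whose hidden parameters are drawn at random and never trained \cite{CCEY,DongLi}. It needs no mesh and leads to a linear problem. Much of its appeal comes from the spectral accuracy reported on complicated geometries.

Ming and Yu \cite{MingYu} proved spectral convergence of RFM in multiple dimensions. Their exponential rates hold for Fourier features and for targets that extend across the boundary as Gevrey or analytic functions. On a domain with edges, solutions rarely have such an extension. Even the solution of $-\Delta u=1$ in a cube with zero boundary values fails to be $C^2$ up to the edges, so only the algebraic rates of \cite{MingYu} apply to it. The $hp$-finite element method recovers an exponential rate by grading its mesh geometrically toward the vertices and anisotropically toward the edges. A ridge function is constant on hyperplanes that cross the whole domain, and it is not clear that ridge functions can imitate this refinement.

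This paper asks when they can. On a convex polytope, the distance to each face is comparable to an affine function. Exponentials of affine functions are ridge functions, and so are their products. These two facts allow a single hidden layer to carry a whole anisotropic partition of unity. A duality argument then shows that random $\tanh$ features reproduce the required exponentials without logarithmic oversampling. Along a curved edge of a convex body, no affine function is comparable to the distance, and we prove that no shallow network converges spectrally.

\subsection{Our contributions}

There are three main results.

\begin{enumerate}[leftmargin=*]
\item \emph{Optimal spectral approximation of singular targets.}
Theorem~\ref{thm:main} gives the rate $\exp(-cN^{1/(d+k+1)})$ on every convex polytope, in every dimension, for singularities on the faces of dimension at most $k$. One event serves all targets, and one coefficient vector serves all admissible derivative orders. This is the twofold uniformity of \cite{MingYu}, here for $\tanh$ features and without leverage scores. Theorem~\ref{thm:width} shows that the power $1/(d+k+1)$ is optimal among all linear spaces.

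\item \emph{A geometric obstruction for all shallow networks.}
Theorem~\ref{thm:lower} gives an algebraic lower bound for a singularity along any curved analytic submanifold of the boundary of a convex body. The same proof covers reentrant edges. It allows a different activation for each neuron and places no bound on weights or coefficients.

\item \emph{Consequences for PDE solvers.}
Theorems~\ref{thm:solver} and \ref{thm:pde-lower} apply both results to the Poisson problem; see Table~\ref{tab}.
\end{enumerate}

\begin{table}[htbp]
\centering\small
\caption{Error for $-\Delta u=1$ with zero boundary values in three dimensions.}
\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Domain & Trial functions & Error\\
\midrule
Convex polyhedron & $N$ random $\tanh$ features & $\le C\exp(-cN^{1/5})$\\
Lipschitz polyhedron & the same, on fixed convex cells & $\le C\exp(-cN^{1/5})$\\
Convex, with a curved obtuse edge & any $N$ ridge functions & $\ge cN^{-A}$\\
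Circular cylinder & any $N$ ridge functions & $\ge cN^{-A}$\\
With a reentrant edge & any $N$ ridge functions & $\ge cN^{-A}$\\
With an obtuse edge, flat or curved & any $N$ Fourier features & $\ge cN^{-A}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Approximation by fixed features.}
Besides \cite{MingYu}, optimal Sobolev rates for sigmoidal or analytic features with prescribed or random parameters were obtained in \cite{FuWang,LiMaoXu}. Chen, Luo, and Peng \cite{ChenLuoPeng} bound the RFM error by kernel eigenvalues when the solution belongs to the reproducing kernel Hilbert space of the features. These results do not give an exponential rate for edge singularities. For planar corners, the method of \cite{Frozen} modifies the trial space by an auxiliary mapping.

\textbf{Exponential rates for singular solutions.}
The rate $\exp(-cN^{1/3})$ of $hp$-finite elements on polygons is due to Guo and Babu\v ska \cite{GuoBabuska}. For $\exp(-cN^{1/5})$ on axiparallel polyhedra see \cite{SSW}, and for point singularities see \cite{FeischlSchwab}. The underlying anisotropic regularity in three dimensions was proved by Costabel, Dauge, and Nicaise \cite{CDN}. The closest network result is that of Marcati, Opschoor, Petersen, and Schwab \cite{MOPS}. They obtain $\exp(-cN^{1/(2d+1)})$ for $d=2,3$ with deep ReLU networks having $N$ constructed weights, on polygons and Fichera-type polyhedra. Our networks have one hidden layer, which is sampled. The logarithmic distribution of scales in our sampling law is borrowed from geometric meshes and from the pole clustering of lightning solvers \cite{GopalTrefethen}. Differentiating a neuron with respect to its parameters is a device of Mhaskar \cite{Mhaskar}.

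\textbf{Limitations of ridge functions.}
Chui, Li, and Mhaskar \cite{CLM} studied the failure of localized approximation with one hidden layer. Oskolkov \cite{Oskolkov} showed that ridge functions approximate radial functions in a disc essentially no better than polynomials do. This is the closest precursor of our curved-edge bound, and it relies on rotational symmetry. It is classical that a product of difference operators annihilates a sum of ridge functions \cite{Pinkus}. We average the step sizes in that product so that it becomes a contraction on $L^2$.

Section~\ref{sec:approx} states the approximation theorem and its optimality. Section~\ref{sec:lower} describes the obstruction, Section~\ref{sec:pde} treats the Poisson problem, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\subsection{Notation}
Throughout, $d\ge2$ and $\Omega\subset\R^d$ is a bounded Lipschitz domain. We write $|\cdot|$ for the Euclidean norm or the measure of a set, $|\cdot|_1$ for the $\ell^1$ norm, and $\partial_h=h\cdot\nabla$. The product $\zeta\cdot y$ is bilinear also for complex vectors. The spaces $W^{s,p}$ are the usual Sobolev--Slobodeckij spaces. For a measure $\Lambda$, we write $\Lambda g=\int g\,\mathrm d\Lambda$ and denote its total variation by $\|\Lambda\|$. Positive constants $c,C$ may change from line to line and never depend on $N$. The notation $a\simeq b$ means $cb\le a\le Cb$.

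\section{Uniform approximation of weighted analytic classes by random features}\label{sec:approx}

In this section $\Omega$ is a convex polytope and $0\le k\le d-1$.

\subsection{Weighted analytic classes}
Let $\mc F_k$ be the set of nonempty closed faces of $\Omega$ of dimension at most $k$. For a face $F$, let $P_F$ be the orthogonal projection onto the directions perpendicular to $F$; for a vertex, $P_F=I$. For $x\in\Omega$ put
\[
r_F(x)=\dist(x,F),\qquad r(x)=\min_{F\in\mc F_k}r_F(x),\qquad
|h|_x=\max_{F\in\mc F_k}\frac{|P_Fh|}{r_F(x)}.
\]
For $\theta>0$, $\gamma\ge0$, and $u\in C^\infty(\Omega)$, define
\[
\|u\|_{k,\theta,\gamma}
=\sup_{x\in\Omega}\ \sup_{n\ge0}\ \sup_{h\in\R^d\setminus\{0\}}
r(x)^\gamma\,\frac{\theta^n|\partial_h^nu(x)|}{n!\,|h|_x^n}.
\]
Each derivative across a singular face costs the inverse distance to that face. Derivatives along the face cost only the inverse distance to the other singular faces. The case $k=0$ describes point singularities. The case $k=d-2$ describes solutions of the Poisson problem (Lemma~\ref{lem:reg}), and for $d=2,3$ it is a pointwise form of the classes in \cite{CDN}. The case $k=d-1$ also allows singularities on the facets.

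For $s>0$ and $1\le p\le\infty$, our target class is the ball of real functions
\[
\mathbb B=\mathbb B(k,\theta,\gamma,s,p)
=\{u:\|u\|_{k,\theta,\gamma}+\|u\|_{W^{s,p}(\Omega)}\le1\}.
\]

\subsection{The sampling law}
Given $N$, set
\[
L=N^{1/(d+k+1)}.
\]
To draw one feature, choose independently for each $i=0,\dots,k$ a face $F_i$ uniformly among the faces of dimension $i$, a number $s_i$ uniformly in $[0,L]$, and, given $F_i$, a vector $\omega_i$ uniformly in the unit ball of the range of $P_{F_i}$. Choose $b$ independently and uniformly in $[-1,1]$, and put
\begin{equation}\label{eq:law}
w=\sum_{i=0}^ke^{s_i}\omega_i,\qquad
\phi(x)=\tanh\Bigl(w\cdot x-\min_{x'\in\Om}w\cdot x'+b\Bigr).
\end{equation}
Let $\phi_1,\dots,\phi_N$ be independent copies of $\phi$, with weights $w_1,\dots,w_N$. For $d=3$ and $k=1$, each weight is an isotropic vector plus a vector perpendicular to a random edge.

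\subsection{Main estimate and its optimality}

\begin{theorem}[Spectral approximation of face singularities]\label{thm:main}
There is $N_0=N_0(\Omega)$ such that, for $N\ge N_0$, the following holds with probability at least $1-\exp(-L^d)$. For all $\theta,\gamma,s,p$ and every $u\in\mathbb B(k,\theta,\gamma,s,p)$, there is $\alpha\in\R^N$ such that $u_N=\sum_{j=1}^N\alpha_j\phi_j$ satisfies
\[
\|u-u_N\|_{W^{t,p}(\Omega)}\le C\exp\bigl(-cN^{1/(d+k+1)}\bigr)\quad\text{for all }0\le t<s,
\qquad |\alpha|_1\le Ce^{CL}.
\]
The constants depend only on $\Omega,\theta,\gamma,s,t,p$.
\end{theorem}

\begin{theorem}[Optimality of the rate]\label{thm:width}
There is $\theta_0=\theta_0(\Omega)>0$ with the following property. If $\theta\le\theta_0$ and $N\ge1$, then every subspace $V\subset L^2(\Omega)$ of dimension at most $N$ satisfies
\[
\sup_{u\in\mathbb B}\ \inf_{v\in V}\|u-v\|_{L^2(\Omega)}\ge\exp\bigl(-CN^{1/(d+k+1)}\bigr),
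\]
where $C$ is independent of $N$ and $V$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:approx}.

\begin{remark}
The count $N=L^{k+1}\cdot L^d$ is that of an $hp$ space with $L^{k+1}$ anisotropic cells and polynomial degree $L$. Here the cells occur only in the proof. The weights and coefficients are bounded by a fixed power of the inverse error, so $O(\log(1/\varepsilon))$ bits per parameter suffice to store an approximant of accuracy $\varepsilon$. Theorem~\ref{thm:width} concerns the whole class; particular solutions may admit faster rates.
\end{remark}

\section{Algebraic lower bounds on curved and reentrant edges}\label{sec:lower}

We now allow any bounded Lipschitz domain. Let $\mc R_N$ be the set of functions in $L^2(\Omega)$ of the form $\sum_{j=1}^Ng_j(w_j\cdot x)$, with arbitrary $w_j\in\R^d$ and arbitrary $g_j:\R\to\R$. It contains every network with one hidden layer of width $N$. Let $\mc E_N$ be the set of sums $\sum_{j=1}^Nc_je^{\ii w_j\cdot x}$ with $c_j\in\C$ and $w_j\in\R^d$.

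Let $\Gamma\subset\partial\Omega$ be a connected, embedded, real-analytic submanifold of $\R^d$ of dimension $k$, and let $z_0\in\Gamma$. We call $\Gamma$ \emph{curved} if it lies in no $k$-dimensional affine subspace. We call it an \emph{edge of opening $\Theta\in(0,2\pi)$ at $z_0$} if a local $C^\infty$ diffeomorphism, whose derivative at $z_0$ is orthogonal, maps $\Omega$ to the wedge $\{0<\arg(x_1+\ii x_2)<\Theta\}$ and $\Gamma$ to its axis $\{x_1=x_2=0\}$. A unit vector $e$ is \emph{inward} at $z_0$ if there is a narrow open circular cone $\mc C$ about $e$ such that $x+y\in\Omega$ for all $x\in\Om$ near $z_0$ and all small $y\in\mc C$.

\begin{definition}[Algebraic singularity]\label{def:sing}
A real function $u\in L^2(\Omega)\cap C^\infty(\Omega)$ has an algebraic singularity along $\Gamma$ at $z_0$ if there are an inward vector $e$ with cone $\mc C$, numbers $\lambda\ge0$ and $0\le\eta<1/2$, and an integer $m>\lambda+d/2$ such that
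\begin{equation}\label{eq:sing}
|\partial_e^mu(x)|\le C\dist(x,\Gamma)^{\lambda-m},\qquad
|\partial_e^mu(z+y)|\ge c|y|^{\lambda+\eta-m}
\end{equation}
for all $x\in\Omega$ and $z\in\Gamma$ near $z_0$ and all small $y\in\mc C$.
\end{definition}

The parameter $\eta$ allows the singular exponent to vary along $\Gamma$.

\begin{theorem}[Obstruction to spectral convergence]\label{thm:lower}
Let $u$ have an algebraic singularity along $\Gamma$ at $z_0$. Suppose that
\begin{enumerate}
\item[(a)] $\Omega$ is convex and $\Gamma$ is curved, or
\item[(b)] $\Gamma$ is an edge of opening $\Theta>\pi$ at $z_0$.
\end{enumerate}
Then there are $c,A>0$ such that
\begin{equation}\label{eq:lower}
\inf_{g\in\mc R_N}\|u-g\|_{L^2(\Omega)}\ge cN^{-A}\qquad\text{for all }N\ge1.
\end{equation}
With $\mc E_N$ in place of $\mc R_N$, the bound holds without (a) or (b).
\end{theorem}

The proof rests on the next inequality. It says that a sum of $N$ ridge functions cannot concentrate on a set that can be left quickly by moving along the ridges inside the domain.

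\begin{lemma}[Nonconcentration]\label{lem:escape}
Let $g=\sum_{j=1}^Ng_j$ on $\R^d$, where $g_j(x+tv_j)=e^{\ii\xi_jt}g_j(x)$ for some $v_j\in\R^d$, $\xi_j\in\R$ and all $x,t$. Let $E\subset U\subset\R^d$ be measurable, let $g|_U\in L^2(U)$, and let $h>0$. Suppose that, for all $x\in E$ and $t\in[0,\infty)^N$ with $|t|_1\le1$, the point $x+\sum_jt_jv_j$ lies in $U$, and lies outside $E$ when $|t|_1>h$. Then, with an absolute constant $C$,
\[
\|g\|_{L^2(E)}\le C\bigl(N\sqrt h+2^{-N}\bigr)\|g\|_{L^2(U)}.
\]
\end{lemma}

Appendix~\ref{app:lower} contains both proofs. On a convex polytope, a hyperplane can touch $\Om$ exactly along an edge. No motion within this hyperplane and within $\Om$ leaves the edge, so the lemma does not apply. The law \eqref{eq:law} samples such hyperplanes and their neighbors.

\section{RFM discretization of the Poisson problem}\label{sec:pde}

Let $f$ be real-analytic in a neighborhood of $\Om$, and let $u\in H_0^1(\Omega)$ solve
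\begin{equation}\label{eq:poisson}
-\Delta u=f\quad\text{in }\Omega.
\end{equation}

\subsection{Weak-form RFM on polytopes}
Let $\Omega$ be a Lipschitz polytope with a fixed face-to-face partition $\mc T$ into convex polytopes. If $\Omega$ is convex, take $\mc T=\{\Omega\}$. On each cell draw $N$ features from \eqref{eq:law} with $k=d-2$, so that $L=N^{1/(2d-1)}$, and extend them by zero. Let $V_{\mathrm{RF}}$ be their span. Let $\mc S$ be the union of the facets of the cells. Write $[v]$ for the jump of $v$ across an interior facet and for its trace on $\partial\Omega$. Following the penalty method \cite{Babuska}, define $u_{\mathrm{RF}}\in V_{\mathrm{RF}}$ by
\[
a_\varepsilon(u_{\mathrm{RF}},v):=\sum_{G\in\mc T}\int_G\nabla u_{\mathrm{RF}}\cdot\nabla v+\frac1\varepsilon\int_{\mc S}[u_{\mathrm{RF}}][v]=\int_\Omega fv
\qquad\text{for all }v\in V_{\mathrm{RF}}.
\]

\begin{theorem}[Spectral convergence on polytopes]\label{thm:solver}
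Suppose that $\Omega$ is convex or that $d\le3$. There is $a_0=a_0(\mc T,f)>0$ such that, for fixed $0<a\le a_0$, $\varepsilon=e^{-aL}$, and all large $N$,
\[
\sum_{G\in\mc T}\|u-u_{\mathrm{RF}}\|_{H^1(G)}\le C\exp\bigl(-cN^{1/(2d-1)}\bigr)
\]
with probability at least $1-\#\mc T\exp(-L^d)$.
\end{theorem}

The partition is never refined. For an L-shaped prism, two cells suffice.

\subsection{Domains on which one global layer fails}

\begin{theorem}[Algebraic lower bounds for the Poisson problem]\label{thm:pde-lower}
Let $f\ge0$ and $f\not\equiv0$ in $\Omega$. The solution of \eqref{eq:poisson} satisfies \eqref{eq:lower} in each of the following cases.
\begin{enumerate}
\item $\Omega$ is convex and has a curved edge of opening $\Theta\in(\pi/2,\pi)$ at some point.
\item $\Omega=\{x_1^2+x_2^2<1,\ 0<x_3<1\}\subset\R^3$ and $f=1$.
\item $\Omega$ has an edge of opening $\Theta>\pi$. This includes every nonconvex Lipschitz polytope.
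\end{enumerate}
If $\Omega$ has any edge of opening $\Theta\in(\pi/2,2\pi)\setminus\{\pi\}$, then \eqref{eq:lower} holds for $\mc E_N$.
\end{theorem}

In particular, for such $f$ and a Lipschitz polytope of any dimension, global shallow networks converge faster than every power of $N$ if and only if the polytope is convex. The proofs are in Appendix~\ref{app:pde}.

\section{Conclusion}\label{sec:conc}

Spectral convergence of RFM for singular solutions depends on the shape of the singular set and on the activation. On convex polytopes, random $\tanh$ features attain the optimal rate for weighted analytic classes, while Fourier features remain algebraic. Along curved edges of convex bodies and along reentrant edges, neither training nor a change of activation restores spectral convergence of one global layer. For nonconvex polyhedra, a fixed convex partition does. Our solver estimate assumes exact integration and exact linear algebra. We have not analyzed collocation, and our results do not remove the ill-conditioning studied in \cite{MingYu}.

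\appendix

\section{Proofs for uniform approximation by random features}\label{app:approx}

The proof of Theorem~\ref{thm:main} has a deterministic part and a probabilistic part. Proposition~\ref{prop:exp} writes a slightly dilated target as a superposition of exponentials. Proposition~\ref{prop:rep} shows that a functional which is small on the sampled features is small on all these exponentials. Duality combines the two.

\subsection{Faces and local coordinates}
For each proper face $F$, fix an affine function $\ell_F$ with $|\nabla\ell_F|\le1/2$ and $0\le\ell_F\le1$ on $\Om$, whose zero set in $\Om$ is $F$. Then $\nabla\ell_F$ lies in the range of $P_F$. A \emph{flag} is a chain of faces $F_0\subset F_1\subset\cdots\subset F_{d-1}$ with $\dim F_i=i$. Given a flag, let $i(F)=\max\{i:F_i\subset F\}$. If $F_0\not\subset F$, set $i(F)=-1$ and $\ell_{F_{-1}}=1$.

\begin{lemma}\label{lem:geom}
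With constants depending only on $\Omega$, the following hold for $x\in\Om$.
\begin{enumerate}
\item For every proper face $F$ and $v\in F$, we have $\ell_F(x)\simeq r_F(x)\simeq|P_F(x-v)|$.
\item There is a flag, depending on $x$, such that $\ell_F(x)\simeq\ell_{F_{i(F)}}(x)$ for every proper face $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=\sum_a\lambda_aa$ as a convex combination of the vertices. Then
\[
r_F(x)\le C\sum_{a\notin F}\lambda_a\le C\ell_F(x)\le C|P_F(x-v)|\le Cr_F(x).
\]
For (2), use the barycentric subdivision. For some flag, $x=\sum_{j=0}^d\lambda_jb_j$ is a convex combination of the barycenters $b_j$ of $F_j$, where $F_d=\Om$. Since $\ell_F(b_j)>0$ exactly when $j>i(F)$, both sides are comparable to $\sum_{j>i(F)}\lambda_j$.
\end{proof}

A \emph{frame of level at most $J$} consists of a flag and integers $j_0,\dots,j_k\in[0,J]$. With $F_0=\{v\}$, it defines
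\[
D=\Bigl(\sum_{i=0}^k4^{j_i}P_{F_i}\Bigr)^{1/2},\qquad
y=y(x)=D(x-v),\qquad
\zeta_0=D^{-1}\sum_{i=0}^k2^{j_i}\nabla\ell_{F_i}.
\]
By Lemma~\ref{lem:geom}(1), there is $\rho=\rho(\Omega)\in(0,1/4]$ such that
\begin{equation}\label{eq:coercive}
\zeta_0\cdot y(x)=\sum_{i=0}^k2^{j_i}\ell_{F_i}(x)\ge4\rho|y(x)|\qquad(x\in\Om).
\end{equation}
For $K\ge1$, the admissible exponents of the frame form the set
\[
Z_K=\bigl\{\zeta\in\C^d:|\zeta|\le K,\ \operatorname{Re}\zeta\cdot y(x)\ge K^{-1}|y(x)|-K\text{ for all }x\in\Om\bigr\}.
\]

\subsection{Representation by exponentials}
Fix $x_*\in\Omega$. For $J\ge1$ put $u_J(x)=u\bigl(x_*+(1-2^{-J})(x-x_*)\bigr)$.

\begin{proposition}\label{prop:exp}
There is $K=K(\Omega)$ with the following property. Let $\|u\|_{k,\theta,\gamma}\le1$, and let $1\le J\le M$ be integers. Then there is a function
\[
U(x)=\sum_{\text{frames of level}\,\le J}\ \int_{Z_K}e^{-M\zeta\cdot y(x)}\,\mathrm d\nu(\zeta),
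\]
with one complex measure $\nu$ for each frame, such that
\[
\|u_J-U\|_{C(\Om)}\le C2^{\gamma J}e^{-cM},\qquad\sum\|\nu\|\le C2^{\gamma J}e^{(K-1)M}.
\]
Here $c,C$ depend only on $\Omega,\theta,\gamma$.
\end{proposition}

\begin{proof}
We may assume that $M$ is large, since otherwise $U=0$ will do.

\emph{Step 1: a partition of unity.}
Let
\[
H(t)=\sum_{M/2\le a\le M}\binom Ma e^{-at/2}(1-e^{-t/2})^{M-a},\qquad t\ge0.
\]
This binomial tail is decreasing and takes values in $[0,1]$. Since $e^{-1/2}>0.6$ and $e^{-1}<0.4$, Hoeffding's inequality gives $H\ge1-e^{-M/50}$ on $[0,1]$ and $H\le e^{-M/50}$ on $[2,\infty)$. For $F\in\mc F_k$ set
\[
\chi_{F,j}=H(2^j\ell_F)-H(2^{j+1}\ell_F)\quad(0\le j<J),\qquad\chi_{F,J}=H(2^J\ell_F).
\]
Each $\chi_{F,j}$ takes values in $[0,1]$ on $\Om$. It is a combination of functions $e^{-a2^j\ell_F}$ with $M/4\le a\le M$, and the absolute values of its coefficients sum to at most $2\cdot3^M$.

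For $\mathbf j=(j_F)\in\{0,\dots,J\}^{\mc F_k}$ put $\chi_{\mathbf j}=\prod_F\chi_{F,j_F}$. Let $X_{\mathbf j}$ be the compact convex set of all $x\in\Om$ satisfying
\[
2^{-j_F-1}\le\ell_F(x)\le2^{1-j_F}\qquad(F\in\mc F_k),
\]
where the lower bound is omitted if $j_F=J$. Since $\sum_{\mathbf j}\chi_{\mathbf j}=\prod_FH(\ell_F)$,
\begin{equation}\label{eq:pou}
0\le1-\sum_{\mathbf j}\chi_{\mathbf j}\le Ce^{-M/50}\ \text{ on }\Om,\qquad
\chi_{\mathbf j}\le e^{-M/50}\ \text{ on }\Om\setminus X_{\mathbf j}.
\end{equation}

\emph{Step 2: a frame for each nonempty cell.}
On $X_{\mathbf j}$ we have $\ell_F+2^{-J}\simeq2^{-j_F}$. Take the flag of Lemma~\ref{lem:geom}(2) at one point of $X_{\mathbf j}$, and set $j_i=j_{F_i}$ for $i\le k$. Then $2^{j_F}\simeq2^{j_{i(F)}}$ if $v\in F$, and $2^{j_F}\simeq1$ otherwise. Also $|P_Fh|\le|P_{F_{i(F)}}h|$ if $v\in F$, and $|h|\le|Dh|$. With constants depending only on $\Omega$, it follows that
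\begin{equation}\label{eq:frame}
2^{j_F}|P_Fh|\le C|Dh|\quad(F\in\mc F_k,\ h\in\R^d),\qquad|y|\le C\ \text{ on }X_{\mathbf j}.
\end{equation}

\emph{Step 3: local Fourier approximation.}
Let $x\in X_{\mathbf j}$ and $x'=x_*+(1-2^{-J})(x-x_*)$. Since $\ell_F$ is affine and $\ell_F(x_*)>0$, we have $r_F(x')\ge c(\ell_F(x)+2^{-J})\ge c2^{-j_F}$. By \eqref{eq:frame},
\[
|\partial_h^nu_J(x)|\le C2^{\gamma J}n!\,(C|Dh|)^n.
\]
Hence, in the variable $y$, the Taylor series of $u_J$ at the points of $Y=y(X_{\mathbf j})$ converge on complex balls of a fixed radius. As $Y$ is convex, they define one holomorphic function $\tilde u$, bounded by $C2^{\gamma J}$, on a neighborhood of $Y$ of fixed width.

For each $n$ there is a cutoff $\psi_n$, equal to $1$ on $Y$ and supported in the real neighborhood of half that width, with $|\partial^\beta\psi_n|\le(Cn)^{|\beta|}$ for $|\beta|\le n$ \cite[Theorem~1.4.2]{Hormander}. By the Leibniz rule, the Fourier transform of $\psi_n\tilde u$ is bounded by $C2^{\gamma J}\min\{1,(C_1n/|\xi|)^n\}$. Take $n=\lfloor M/(eC_1)\rfloor$ and truncate the inversion integral at $|\xi|=M$. This gives
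\[
g_{\mathbf j}(x)=\int_{|\xi|\le M}e^{\ii\xi\cdot y(x)}\,\mathrm d\mu_{\mathbf j}(\xi),\qquad
\|\mu_{\mathbf j}\|\le C2^{\gamma J}M^d,\qquad
\sup_{X_{\mathbf j}}|u_J-g_{\mathbf j}|\le C2^{\gamma J}e^{-cM}.
\]
Set $g_{\mathbf j}=0$ for empty cells, and put $U=\sum_{\mathbf j}\chi_{\mathbf j}g_{\mathbf j}$. The number of cells is polynomial in $M$, and $|u_J|+|g_{\mathbf j}|\le C2^{\gamma J}M^d$ on all of $\Om$. So \eqref{eq:pou} gives the error bound.

\emph{Step 4: the exponents.}
Expanding $\chi_{\mathbf j}g_{\mathbf j}$ produces terms $e^{-B(x)+\ii\xi\cdot y}$, where $B=\sum_Fa_F2^{j_F}\ell_F$ and $M/4\le a_F\le M$. Only faces not containing $v$ contribute to $B(v)$, so $0\le B(v)\le CM$. By \eqref{eq:frame}, $B(x)-B(v)=M\zeta'\cdot y$ with $|\zeta'|\le C$. By \eqref{eq:coercive}, $B\ge M\rho|y|$, and hence $\zeta'\cdot y\ge\rho|y|-C$ on $\Om$. These constants depend only on $\Omega$. Therefore $\zeta'-\ii\xi/M\in Z_K$ for a large $K(\Omega)$. The total variation is at most $C2^{\gamma J}M^d\,(2(M+1)3^M)^{\#\mc F_k}$, which has the stated form after $K(\Omega)$ is enlarged.
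\end{proof}

\subsection{Reproduction of exponentials by the sampled features}
We use three known tools. The first is the Remez inequality \cite{BG}: if $E$ is a measurable subset of a convex body $B\subset\R^q$ and $P$ is a polynomial of degree at most $n$, then
\begin{equation}\label{eq:remez}
\sup_B|P|\le(4q|B|/|E|)^n\sup_E|P|.
\end{equation}
The second is the $\varepsilon$-net theorem \cite{BEHW} with $\varepsilon=1/4$, applied to the sets $\{g>a\}$ and $\{-g>a\}$. For $g$ in a space of dimension $R$, these sets have VC dimension at most $R+1$.

\begin{lemma}\label{lem:net}
Let $\mc G$ be a space of real measurable functions, of dimension at most $R\ge1$, on a probability space. Draw $n\ge CR$ independent points. With probability at least $1-e^{-cn}$, the following holds for all $g\in\mc G$ and $a\ge0$: if $|g|\le a$ at the sample points, then $|g|\le a$ on a set of probability at least $1/2$. The constants are absolute.
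\end{lemma}

The third is propagation of smallness from measurable sets; see \cite{Vessella}. We recall the argument.

\begin{lemma}\label{lem:prop}
Let $O\subset\C^q$ be open and connected, let $X\subset O$ be compact, and let $a>0$. There are $C,\kappa>0$ such that every holomorphic $\Phi$ with $|\Phi|\le1$ on $O$, and with $|\Phi|\le\varepsilon$ on a subset of $X\cap\R^q$ of measure at least $a$, satisfies $|\Phi|\le C\varepsilon^\kappa$ on $X$.
\end{lemma}

\begin{proof}
In a grid of small side $\varrho$, the subset occupies a fraction at least $a'>0$ of some cube, with $a'$ independent of $\varrho$. Expand $\Phi$ at the center of that cube. On the concentric complex ball of radius $q\varrho$, the Taylor polynomial $P$ of degree $n$ differs from $\Phi$ by at most $2(C\varrho)^{n}$. By \eqref{eq:remez} and Bernstein's growth inequality, the supremum of $|P|$ on this ball is at most $C_1^n$ times its supremum on the part of the subset in the cube, where $C_1=C_1(q,a')\ge2$. Fix $\varrho$ with $CC_1\varrho\le1/2$. Then $|\Phi|\le C_1^n\varepsilon+4\cdot2^{-n}$ on the ball. Optimize $n$, and apply Hadamard's three-ball inequality along finitely many chains of balls covering $X$.
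\end{proof}

\begin{proposition}\label{prop:rep}
Let $K\ge1$. There are an integer $K_1\ge1$ and $c_1\in(0,1]$, depending only on $\Omega$ and $K$, such that the following holds for $M=\lfloor c_1L\rfloor$ and all large $N$, with probability at least $1-\exp(-L^d)$. If $J\le M$ and $\Lambda$ is a real measure on $\Om$ with
\begin{equation}\label{eq:dual}
\|\Lambda\|\le1,\qquad|\Lambda\phi_j|\le e^{-K_1M}\quad\text{whenever }|w_j|\le dM2^J,
\end{equation}
then $|\Lambda(e^{-M\zeta\cdot y})|\le e^{-KM}$ for every frame of level at most $J$ and every $\zeta\in Z_K$.
\end{proposition}

\begin{proof}
Fix a frame of level at most $J\le M$, and put $n=K_1M$. Unnamed constants are independent of $K_1$, $c_1$, and the frame. Let
\[
Q=[0,\log M]\times B(\zeta_0,\rho)\times[-1,1],\qquad
\psi_q(x)=\tanh(e^\tau\zeta\cdot y(x)+b)\quad\text{for }q=(\tau,\zeta,b)\in Q.
\]
We group $\log M$ consecutive scales in $Q$ so that the logarithms in Steps 1 and 2 cancel.

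\emph{Step 1: many features come from $Q$.}
With probability at least $c$, the faces drawn in \eqref{eq:law} are those of the frame. Write $s_i=j_i\log2+\tau+\sigma_i$ with $\sigma_0=0$. For large $N$ we have $M\log2+\log M+1\le L$. Hence $(\tau,\sigma_1,\dots,\sigma_k)$ has density $L^{-k-1}$ on $[0,\log M]\times[0,1]^k$. Given a value in this set, $\omega'=(e^{\sigma_i}\omega_i)_{i\le k}$ has density at least $c$ on the ball of radius $2\rho$ about $(\nabla\ell_{F_i})_{i\le k}$ in $\bigoplus_i\operatorname{ran}P_{F_i}$. Moreover,
\[
w=e^\tau D\zeta,\qquad\zeta=\Pi\omega':=D^{-1}\sum_{i=0}^k2^{j_i}\omega_i'.
\]
The definition of $D$ gives $\Pi\Pi^*=I$. Thus $|\zeta_0|\le\sqrt d/2$, and $\zeta$ has conditional density at least $c$ on $B(\zeta_0,\rho)$. For such $\zeta$, \eqref{eq:coercive} gives $\zeta\cdot y\ge3\rho|y|$ on $\Om$. So $w\cdot x$ attains its minimum at $v$, and the feature is $\psi_q$, with $|w|\le dM2^J$.

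The feature law therefore dominates $cL^{-k-1}\log M$ times the law of $\psi_q$ for $q$ uniform in $Q$. Write it as a mixture with this component. By Chernoff's bound, outside an event of probability $\exp(-cL^d\log M)$, the sample contains at least $cL^d\log M$ features $\psi_q$ with independent uniform $q\in Q$.

\emph{Step 2: the family $\{\psi_q\}$ has low rank.}
Let $y\in y(\Om)$ and $S=e^\tau\zeta\cdot y\ge3\rho e^\tau|y|$. A complex perturbation of $y$ of size $c(|y|+1/M)$ changes $S$ by at most $(S+1)/10$. The argument of $\tanh$ then has imaginary part at most $1/2$ in modulus if $S\le4$, and real part at least $2$ otherwise. So $\psi_q$ is holomorphic and bounded by $2$ on the complex ball of this radius about $y$.

Where $|y|\ge Cn$, we have $|\psi_q-1|\le e^{-n}$. Decomposing into dyadic annuli, we cover the rest of $y(\Om)$ by $C\log n$ of the above balls with their radii halved. On each of them, the Taylor polynomial of degree $2n+2$ approximates $\psi_q$ within $e^{-n}$. Make the cover disjoint, and let $\mc G$ be the span of the constant $1$ and of the Taylor coefficients, viewed as functions of $q$. Then $\dim\mc G\le Cn^d\log n$. For every $\Lambda$ with $\|\Lambda\|\le1$, the function $q\mapsto\Lambda\psi_q$ is uniformly within $e^{-n}$ of an element of $\mc G$.

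\emph{Step 3: from the sample to half of $Q$.}
For $M\ge K_1$ we have $\dim\mc G\le CK_1^dM^d\log M$. Once $K_1$ is fixed, choose $c_1$ so small that Lemma~\ref{lem:net} applies to the points from Step 1. There are at most $C(M+1)^{k+1}$ frames, so the total failure probability is below $\exp(-L^d)$ for large $N$.

On the good event, \eqref{eq:dual} implies $|\Lambda\psi_q|\le3e^{-n}$ on half of $Q$. By Fubini's theorem, there is $\tau\in[0,\log M]$ for which this holds on half of $B(\zeta_0,\rho)\times[-1,1]$. Fix such a $\tau$.

\emph{Step 4: from $\tanh$ to exponentials.}
With $\beta=e^{-2b}$ and $z=\exp(-2e^\tau\zeta\cdot y)$, we have
\[
\Lambda\psi_q=\Phi(\zeta,\beta):=\Lambda\Bigl(\frac{1-\beta z}{1+\beta z}\Bigr).
\]
For complex $\zeta$ with $|\zeta-\zeta_0|<2\rho$, \eqref{eq:coercive} gives $|\operatorname{Im}\zeta\cdot y|\le\operatorname{Re}\zeta\cdot y$. Hence $z$ lies in the compact set $\{0\}\cup\{e^{-t}:|\operatorname{Im}t|\le\operatorname{Re}t\}$, whose real points are at least $-e^{-\pi}$. Since $e^2<e^\pi$, the denominator does not vanish for $\beta\in[0,e^2]$. So there is an absolute $\beta_0\in(0,1)$ such that $\Phi$ is holomorphic and bounded by an absolute constant for $|\zeta-\zeta_0|<2\rho$ and $\dist(\beta,[0,e^2])<2\beta_0$. Step 3 and Lemma~\ref{lem:prop} give
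\[
|\Phi(\zeta,\beta)|\le Ce^{-\kappa n}\qquad(|\zeta-\zeta_0|\le\rho,\ |\beta|\le\beta_0).
\]

For $l\ge1$, the coefficient of $\beta^l$ in $\Phi$ is $2(-1)^l\Lambda(z^l)$. Take $l=\lceil Me^{-\tau}\rceil\le M$, so that $a:=2le^\tau/M\in[2,4]$. By Cauchy's estimate, the entire function $\Psi(\zeta)=\Lambda(e^{-M\zeta\cdot y})$ satisfies
\[
|\Psi(\zeta)|\le C\beta_0^{-M}e^{-\kappa n}\qquad(|\zeta-a\zeta_0|\le\rho).
\]

\emph{Step 5: continuation to $Z_K$.}
Let $\zeta\in Z_K$. Every point $\zeta'$ of the segment from $a\zeta_0$ to $\zeta$ satisfies $\operatorname{Re}\zeta'\cdot y\ge c|y|-K$ on $\Om$. Hence $|\Psi|\le e^{KM}$ within distance $c$ of this segment, whose length is bounded. Apply Lemma~\ref{lem:prop} to $t\mapsto e^{-KM}\Psi(a\zeta_0+t(\zeta-a\zeta_0))$ on a fixed complex neighborhood of $[0,1]$. This yields $|\Psi(\zeta)|\le\exp(CM-\kappa'K_1M)$, where $C$ and $\kappa'>0$ depend only on $\Omega$ and $K$. It remains to choose $K_1\ge(C+K)/\kappa'$.
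\end{proof}

\subsection{Proof of the uniform approximation theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K$ from Proposition~\ref{prop:exp}, and work on the event of Proposition~\ref{prop:rep}. This event does not depend on $\theta,\gamma,s,p$, or $u$. Let $u\in\mathbb B$ and $1\le J\le M$. By the two propositions, every $\Lambda$ satisfying \eqref{eq:dual} obeys
\[
|\Lambda u_J|\le\varepsilon:=C2^{\gamma J}e^{-c_2M}
\]
for some $c_2\in(0,1]$.

Let $I=\{j:|w_j|\le dM2^J\}$. The functions $g+\sum_{j\in I}\alpha_j\phi_j$ with $\|g\|_{C(\Om)}\le\varepsilon$ and $|\alpha|_1\le\varepsilon e^{K_1M}$ form a closed convex set. If $u_J$ were outside this set, the Hahn--Banach theorem would give a measure with
\[
\Lambda u_J>\varepsilon\bigl(\|\Lambda\|+e^{K_1M}\max_{j\in I}|\Lambda\phi_j|\bigr).
\]
Normalizing the bracket to $1$ gives a contradiction. Hence there is $u_N=\sum_{j\in I}\alpha_j\phi_j$ with $\|u_J-u_N\|_{C(\Om)}\le\varepsilon$ and $|\alpha|_1\le\varepsilon e^{K_1M}$.

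For each integer $m'$, we have $\|\phi_j\|_{C^{m'}}\le C(M2^J)^{m'}$ for $j\in I$, and $\|u_J\|_{C^{m'}}\le C2^{(\gamma+m')J}$. Thus
\[
\|u_J-u_N\|_{C^{m'}(\Om)}\le C2^{\gamma J}e^{K_1M}(M2^J)^{m'}.
\]
Let $m=\lceil s\rceil$, and fix $m'$ with $(K_1+c_2)m/m'\le c_2/2$. The interpolation inequality $\|g\|_{C^m}\le C\|g\|_{C^0}^{1-m/m'}\|g\|_{C^{m'}}^{m/m'}$ gives
\[
\|u_J-u_N\|_{C^m(\Om)}\le CM^m2^{(\gamma+m)J}e^{-c_2M/2}.
\]
With $J=\lfloor c_2M/(4(\gamma+m))\rfloor$, the right-hand side is at most $Ce^{-cM}$. If this $J$ is zero, then $M$ is bounded and we take $u_N=0$.

Finally, for every integer $j\ge0$, the map $u\mapsto u-u_J$ has norm $O(1)$ on $W^{j,p}(\Omega)$ and norm $O(2^{-J})$ from $W^{j+1,p}(\Omega)$ to $W^{j,p}(\Omega)$. The second bound follows by integrating along rays from $x_*$. Real interpolation gives $\|u-u_J\|_{W^{t,p}}\le C2^{-\sigma J}\|u\|_{W^{s,p}}$ for $0<\sigma<\min\{1,s-t\}$. Since $J\simeq M\simeq L$ and $u_N$ does not depend on $t$, the theorem follows.
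\end{proof}

\subsection{Proof of optimality}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Fix a flag, and write $\ell_i=\ell_{F_i}$ for $0\le i<d$. If $x=b_0+\sum_{j=1}^d\lambda_j(b_j-b_0)$, then $\ell_i(x)=\sum_{j>i}\lambda_j\ell_i(b_j)$ with $\ell_i(b_{i+1})>0$. This system is triangular, so the $\ell_i$ are affine coordinates. Solving it shows that, for a small $c_0>0$, the region
\[
0<\ell_0<c_0,\qquad0<\ell_{i+1}<c_0\ell_i\quad(0\le i\le d-2)
\]
has $\lambda_j>0$ and $\sum_j\lambda_j<1$. Hence it lies in $\Omega$. Put $t_i=\log\ell_i$ for $i\le k$ and $t_i=\ell_i/\ell_k$ for $i>k$. For large $n$, the region contains the box defined by
\[
-(4i+4)\pi n\le t_i\le-(4i+2)\pi n\quad(i\le k),\qquad(t_i)_{i>k}\in Q_0,
\]
where $Q_0$ is a fixed small cube of side $2\pi/R$.

Let $m=\lceil s\rceil$. For $a\in\mathbb Z^d$ with $|a_i|\le n^2$ for $i\le k$ and $|a_i|\le n$ for $i>k$, define
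\[
g_a=\ell_k^m\exp\Bigl(\frac\ii n\sum_{i\le k}a_it_i+\ii R\sum_{i>k}a_it_i\Bigr).
\]
There are at least $n^{d+k+1}$ such functions. The exponential factors are orthogonal on the box, and the weight $\ell_k^{2m}$ and the Jacobian are at least $e^{-Cn}$ there. Hence $\|\sum_ac_ag_a\|_{L^2(\Omega)}\ge e^{-Cn}|c|$.

Let $x\in\Omega$, and let $h\in\C^d$ satisfy $|P_{F_i}h|\le\theta_0r_{F_i}(x)$ for $i\le k$. For small $\theta_0(\Omega)$, the shift by $h$ changes $\ell_i$ by at most $\ell_{\min(i,k)}(x)/2$. Since $\ell_i\le C\ell_k$ for $i>k$, we obtain $|g_a(x+h)|\le e^{Cn}\ell_k(x)^m$. The condition on $h$ holds when $|h|_x\le\theta_0$, and also when $|h|\le c\ell_k(x)$. Cauchy's estimates therefore give $\|g_a\|_{k,\theta,\gamma}+\|g_a\|_{W^{m,\infty}}\le e^{Cn}$ for $\theta\le\theta_0$.

The span of the $g_a$ is closed under conjugation. Choose $n\simeq N^{1/(d+k+1)}$ with $n^{d+k+1}>N$. Then the span contains a real function $u\ne0$ orthogonal to $V$. Scaled to the boundary of $\mathbb B$, it satisfies $\|u\|_{L^2}\ge e^{-Cn}$.
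\end{proof}

\section{Proofs for the algebraic lower bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
We may assume $6N^2h\le1$, since otherwise the claim is trivial. Define commuting unitary operators on $L^2(\R^d)$ by $S_j(t)\varphi(x)=e^{-\ii\xi_jt}\varphi(x+tv_j)$. Let $t_1,\dots,t_N$ be independent exponential variables of rate $a=6N$, and set
\[
T=\mathbb E\prod_{j=1}^N\bigl(I-S_j(t_j)\bigr).
\]
The Fourier multiplier of $T$ at frequency $\omega$ is
\[
\prod_{j=1}^N\frac{-\ii(v_j\cdot\omega-\xi_j)}{a-\ii(v_j\cdot\omega-\xi_j)},
\]
so $\|T\|\le1$. Markov's inequality gives $\mathbb P(|t|_1>1)\le2^Ne^{-a/2}\le8^{-N}$.

Let $\tilde g=g1_U$ and $\varphi=g1_E$. If $|t|_1\le1$, then $\prod_j(I-S_j(t_j))\tilde g$ vanishes on $E$. Indeed, it involves only points of $U$, and the $j$th factor annihilates $g_j$ pointwise. Consequently,
\[
\|T\tilde g\|_{L^2(E)}\le2^N8^{-N}\|\tilde g\|.
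\]

Next, expand $I-T$ as a sum over nonempty subsets $I'\subset\{1,\dots,N\}$. By hypothesis, $\prod_{j\in I'}S_j(t_j)\varphi$ is orthogonal to $\varphi$ unless $\sum_{j\in I'}t_j\le h$ or $|t|_1>1$. The first event has probability at most $(ah)^{\#I'}$. Since $T^*$ is a contraction,
\begin{align*}
\|(I-T^*)\varphi\|^2\le2\operatorname{Re}\langle\varphi,(I-T)\varphi\rangle
&\le2\bigl((1+ah)^N-1+4^{-N}\bigr)\|\varphi\|^2\\
&\le C(N^2h+4^{-N})\|\varphi\|^2.
\end{align*}
The lemma follows from $\|\varphi\|^2=\langle T\tilde g,\varphi\rangle+\langle\tilde g,(I-T^*)\varphi\rangle$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The classes increase with $N$, so it suffices to treat large $N$. Let $g\in\mc R_N$ have weights $w_1,\dots,w_N$. We first find $A_1$, independent of $N$ and $g$, a point $z_1\in\Gamma$, a radius $\delta\ge cN^{-A_1}$, and vectors $v_j\perp w_j$ with the following property. For $z\in\Gamma\cap B(z_1,\delta)$ and $t\in[0,\infty)^N$ with $|t|_1\le1$,
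\begin{equation}\label{eq:escape}
p:=z+\sum_jt_jv_j\in\Om,\qquad\dist(p,\Gamma)\ge cN^{-A_1}|t|_1,
\end{equation}
and $z,p$ lie in a prescribed small neighborhood of $z_0$.

\emph{Case (a).}
Let $H$ be the direction space of the affine hull of $\Gamma$, so that $\dim H>k\ge1$. Choose $\mathbf n\in H$, not tangent to $\Gamma$ at $z_0$, such that $z_0+\mathbf n$ lies in the relative interior of $\conv\Gamma\subset\Om$.

Let $\xi\mapsto z(\xi)$ be an analytic chart with $z(0)=z_0$. For a unit vector $w\in H$, put $q_w(\xi)=|\nabla_\xi(w\cdot z(\xi))|^2$. This function does not vanish identically near $0$, because otherwise $w\cdot z$ would be constant on $\Gamma$. By compactness of the unit sphere, there is $n\ge1$ such that the Taylor polynomial $P_w$ of $q_w$ of degree $n$ has coefficient norm at least $c$ for all such $w$. On the ball $|\xi|\le\varrho$, we thus have $\sup|P_w|\ge c\varrho^n$ and $|q_w-P_w|\le C\varrho^{n+1}$. By \eqref{eq:remez}, $|P_w|\ge c\varrho^nN^{-n}$ outside a fraction $1/(2N)$ of the ball.

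Take $\varrho=\varepsilon_1N^{-n}$ with $\varepsilon_1$ small, and apply this to the nonzero projections of the $w_j$ onto $H$, normalized. We obtain a point $z_1$ near $z_0$, with tangent space $T_1\subset H$, such that
\[
|\operatorname{proj}_{T_1}w_j|\ge cN^{-A_0}|\operatorname{proj}_Hw_j|\qquad(1\le j\le N),\qquad A_0=(n^2+n)/2.
\]
Hence there are $\tau_j\in T_1$ with $|\tau_j|\le CN^{A_0}$ and $w_j\cdot(\mathbf n+\tau_j)=0$. For a small $\varepsilon_2>0$, put
\[
v_j=\varepsilon_2N^{-2A_0}(\mathbf n+\tau_j),\qquad\delta=\varepsilon_2N^{-A_0}.
\]
Then $p=z+\sigma(\mathbf n+\tau)$, where $\sigma=\varepsilon_2N^{-2A_0}|t|_1$, $\tau\in T_1$, and $|\tau|\le CN^{A_0}$. Since $\Gamma$ is $C^2$, there is $z'\in\Gamma$ with
\[
|z+\sigma\tau-z'|\le C(\delta+\sigma|\tau|)\sigma|\tau|\le C\varepsilon_2\sigma.
\]
So $p=z'+\sigma\mathbf n'$, with $\mathbf n'\in H$ and $|\mathbf n'-\mathbf n|\le C\varepsilon_2$. For small $\varepsilon_1$ and then small $\varepsilon_2$, the point $z'+\mathbf n'$ lies in $\conv\Gamma$, and therefore so does $p$. Since $\mathbf n'$ makes an angle at least $c$ with the tangent space at $z'$, we have $\dist(p,\Gamma)\ge c\sigma$. This proves \eqref{eq:escape} with $A_1=2A_0$.

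\emph{Case (b).}
In the plane normal to $\Gamma$ at $z_0$, fix a closed sector of opening greater than $\pi$ that lies strictly inside the tangent wedge. For $z\in\Gamma$ near $z_0$ and small $V$ in this sector, $z+V\in\Om$ and $\dist(z+V,\Gamma)\ge c|V|$. For each $j$, choose a line in the plane perpendicular to $w_j$. Among the half-planes contained in the sector, one has its boundary at an angle at least $c/N$ from all these lines. Let $v_j$ be a vector of small fixed length on the $j$th line, pointing into that half-plane. Then $|\sum_jt_jv_j|\ge c|t|_1/N$, and \eqref{eq:escape} holds with $z_1=z_0$ and $A_1=1$.

\emph{Fourier features.}
If $g\in\mc E_N$, take every $v_j$ to be the same small multiple of $e$. Then \eqref{eq:escape} holds with $z_1=z_0$ and $A_1=0$. Orthogonality is not needed, because Lemma~\ref{lem:escape} allows the phases $\xi_j=w_j\cdot v_j$.

\emph{Conclusion in all cases.}
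Let $U$ be the intersection of $\Omega$ with a small fixed ball about $z_0$. For small $h\le\delta$, let
\[
E=\{z+y:z\in\Gamma\cap B(z_1,\delta),\ y\in\mc C,\ |y|<h\}.
\]
Then $|E|\ge c\delta^kh^{d-k}$. By \eqref{eq:escape}, the geometric hypothesis of Lemma~\ref{lem:escape} holds with $CN^{A_1}h$ in place of $h$. Define
\[
\mc Du(x)=\sum_{i=0}^m(-1)^{m-i}\binom mi u\bigl(x+(i+1)he\bigr).
\]
By the mean value theorem, $\mc Du(x)=h^m\partial_e^mu(x+\sigma e)$ for some $\sigma\in[h,(m+1)h]$. Since $e$ is inward and $\Gamma\subset\partial\Omega$, the distance from $x+\sigma e$ to $\Gamma$ is at least $c\sigma$. It is also at least $\dist(x,\Gamma)-\sigma$, and hence at least $c(h+\dist(x,\Gamma))$. Using \eqref{eq:sing} and $m>\lambda+d/2$, we obtain
\[
\|\mc Du\|_{L^2(U)}\le Ch^{\lambda+(d-k)/2},\qquad
\|\mc Du\|_{L^2(E)}\ge c\delta^{k/2}h^{\eta}\,h^{\lambda+(d-k)/2}.
\]
The function $\mc Dg$ has the same form and the same weights as $g$, and $\|\mc D(u-g)\|_{L^2(U)}\le2^m\|u-g\|_{L^2(\Omega)}$. Apply Lemma~\ref{lem:escape} to $\mc Dg$. If $\kappa:=N^{1+A_1/2}h^{1/2}+2^{-N}\le1$, this gives
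\[
C\|u-g\|_{L^2(\Omega)}\ge\bigl(cN^{-A_1k/2}h^\eta-C\kappa\bigr)h^{\lambda+(d-k)/2}.
\]
Take $h=N^{-A_2}$, where $A_2>A_1$ and $(1/2-\eta)A_2>1+A_1(k+1)/2$. For large $N$ the first term in the bracket is at least twice the second, and \eqref{eq:lower} follows.
\end{proof}

\section{Proofs for the Poisson problem}\label{app:pde}

\subsection{Weighted analytic regularity}
For $d=2,3$, regularity of the following kind is known from \cite{CDN}. We adapt the nested-ball argument to any dimension. It is short because Theorem~\ref{thm:main} accepts any weight exponent $\gamma$.

\begin{lemma}\label{lem:reg}
Let $u$ solve \eqref{eq:poisson} on a Lipschitz polytope, and let $G\in\mc T$. Then $u|_G$ has finite norm $\|\cdot\|_{d-2,\theta,d/2}$ on $G$ for some $\theta>0$.
\end{lemma}

\begin{proof}
Fix $x\in G$, take its flag in $G$ from Lemma~\ref{lem:geom}(2), and write $r_i=r_{F_i}(x)$. Choose orthonormal coordinates in which $e_1,\dots,e_i$ are parallel to $F_i$ for each $i$.

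Let $1\le i\le d-1$, and let $F'\subset\partial\Omega$ be a facet of some cell that does not contain $F_i$. Then $F'\cap\overline G$ is empty or is a face $F$ of $G$ with $i(F)<i$. In the second case $\dist(x,F')\ge cr_F(x)$, since both sets are convex polytopes. In both cases $\dist(x,F')\ge cr_{i-1}$. Put $R_i=c4^{-i}r_{i-1}\le1$ with a small $c$, and $R_d=R_{d-1}$. All boundary facets meeting $B(x,R_i)$ contain $F_i$. So within this ball $\Omega$ is invariant in the directions $e_1,\dots,e_i$. In particular, $\Omega\cap B(x,R_d)$ is a ball, possibly cut by one hyperplane.

If $v\in H^1(\Omega\cap B(x,R))$ vanishes on $\partial\Omega$, Caccioppoli's inequality gives
\[
\|\nabla v\|_{L^2(\Omega\cap B(x,R-\delta))}\le C\bigl(\delta^{-1}\|v\|_{L^2(\Omega\cap B(x,R))}+\delta\|\Delta v\|_{L^2(\Omega\cap B(x,R))}\bigr).
\]
By difference quotients, successive derivatives of $u$ in invariant directions are again $H^1$ on smaller balls and vanish on $\partial\Omega$.

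Let $|\beta|=n\ge1$ with $\beta_d\le1$, and set $\delta_i=R_i/(2n)$. Take the derivatives in the order $e_1,\dots,e_d$. For $i<d$, start the $i$th stage on $B(x,R_i)$, which is possible because $R_i\le R_{i-1}/2$ for $1<i<d$. Reduce the radius by $\delta_i$ at each derivative in the direction $e_i$. If $\beta'$ is the current multi-index, let $X(\beta')$ be the $L^2$ norm of $\partial^{\beta'}u$ on the current set times $\prod_i\delta_i^{\beta_i'}$. Since $\delta_i\le1/n$ and $|\partial^{\beta'}f|\le C(Cn)^{|\beta'|}$, each step gives $X(\beta'+e_i)\le CX(\beta')+C^{|\beta'|+1}$. Hence
\[
\|\partial^\beta u\|_{L^2(\Omega\cap B(x,R_d/2))}\le C^{n+1}n^n\prod_{i=1}^dR_i^{-\beta_i}.
\]
The identity $\partial_d^2u=-f-\sum_{i<d}\partial_i^2u$ and the inequalities $R_i\ge R_d$ extend this bound to all $\beta$. The Sobolev embedding at scale $R_d$ gives the same bound for $|\partial^\beta u(x)|$, with an extra factor $R_d^{-d/2}\le Cr(x)^{-d/2}$. Finally, $|h_i|/R_i\le C|h|_x$ for every $i$, and expanding $\partial_h^n$ proves the lemma.
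\end{proof}

\subsection{Proof of the solver estimate}

\begin{proof}[Proof of Theorem~\ref{thm:solver}]
We have $u\in H^s(\Omega)$ for some $s>3/2$. This holds with $s=2$ on convex domains \cite[Theorem~3.2.1.2]{Grisvard}, and it holds on Lipschitz polygons and polyhedra by \cite{Dauge}. In particular $\partial_{\mathbf n}u\in L^2(\mc S)$. Since $[u]=0$, Green's formula gives
\[
a_\varepsilon(u-u_{\mathrm{RF}},v)=\int_{\mc S}\partial_{\mathbf n}u\,[v]\qquad(v\in V_{\mathrm{RF}}).
\]
With $\|v\|_\varepsilon^2=a_\varepsilon(v,v)$, it follows that
\[
\|u-u_{\mathrm{RF}}\|_\varepsilon\le\inf_{v\in V_{\mathrm{RF}}}\|u-v\|_\varepsilon+\varepsilon^{1/2}\|\partial_{\mathbf n}u\|_{L^2(\mc S)}.
\]
Apply Lemma~\ref{lem:reg} and Theorem~\ref{thm:main} on each cell, with $t=1$ and $p=2$. By the trace inequality, the infimum is at most $C\varepsilon^{-1/2}e^{-a_0L}$ for some $a_0>0$. For $\varepsilon=e^{-aL}$ with $a\le a_0$, the right-hand side is thus at most $Ce^{-aL/2}$. The Poincar\'e inequality on the fixed partition bounds the cellwise $H^1$ norms by $C\|\cdot\|_\varepsilon$, which completes the proof.
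\end{proof}

\subsection{Proof of the lower bounds for the Poisson problem}

\begin{proof}[Proof of Theorem~\ref{thm:pde-lower}]
By Theorem~\ref{thm:lower}, it suffices to verify Definition~\ref{def:sing} and to find a reentrant edge on each nonconvex polytope.

\emph{Edges of opening $\Theta\in(\pi/2,2\pi)\setminus\{\pi\}$.}
Let $W$ be the tangent wedge at $z_0$. Its unit bisector $e$ is inward. Put $\lambda_0=\pi/\Theta\in(1/2,2)\setminus\{1\}$, and let $S=r^{\lambda_0}\sin(\lambda_0\vartheta)$ in polar coordinates about the axis of $W$. Fix $0<\eta_0<\min\{1/4,2-\lambda_0\}$.

We use two standard facts about positive harmonic functions that vanish on part of a Lipschitz boundary \cite{JK}. By Carleson's estimate, near that part they are bounded by a constant times their value at an interior reference point, and they are uniformly H\"older continuous. By the boundary Harnack principle, every positive harmonic function in $W$ that vanishes on $\partial W$ is a multiple of $S$.

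Let $v>0$ in $\Omega$ near $z_0$, with $v=0$ on $\partial\Omega$ and with $\Delta v$ smooth up to the boundary. Suppose that either $\Delta v=0$, or $h^2/v(z+he)\to0$ as $(z,h)\to(z_0,0)$ with $z\in\Gamma$. Then, in the same limit,
\begin{equation}\label{eq:blowup}
\frac{v(z+h\,\cdot)}{v(z+he)}\longrightarrow S,
\end{equation}
locally uniformly after extension by zero, and in $C^\infty$ on compact subsets of $W$. Indeed, the Laplacians of the quotients tend to zero. On each bounded region the quotients therefore differ by $o(1)$ from positive harmonic functions with the same boundary values. The first fact gives compactness, and the second identifies the limit, since $S(e)=1$.

Evaluating \eqref{eq:blowup} at $2e$ and iterating over dyadic scales gives
\begin{equation}\label{eq:growth}
ch^{\lambda_0+\eta_0}\le v(z+he)\le Ch^{\lambda_0-\eta_0}
\end{equation}
for $z\in\Gamma$ near $z_0$ and small $h$. Apply this first to the harmonic replacement of $u$ near $z_0$, which is positive and at most $u$. We obtain $u(z+he)\ge ch^{\lambda_0+\eta_0}$, so \eqref{eq:blowup} and \eqref{eq:growth} also hold for $v=u$.

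It follows that $u\le C\dist(\cdot,\Gamma)^{\lambda_0-\eta_0}$ near $z_0$. The ball of radius $c\dist(x,\Gamma)$ about $x$ meets at most one smooth face. Schauder estimates on this ball give the first bound in \eqref{eq:sing}, for every $m$, with $\lambda=\lambda_0-\eta_0$. Since $\lambda_0$ is not an integer, $\partial_e^mS(e)\ne0$. Hence \eqref{eq:blowup} and \eqref{eq:growth} give the second bound in a narrow cone about $e$, with $\eta=2\eta_0<1/2$.

\emph{The cylinder.}
Let $\Gamma$ be the lower rim, and let $e$ be the bisector at $z_0\in\Gamma$. The solution depends only on $a=1-(x_1^2+x_2^2)^{1/2}$ and $b=x_3$. Put $\zeta=a+\ii b$, $r=|\zeta|$, and $\Delta_2=\partial_a^2+\partial_b^2$. In the quadrant near the origin,
\[
\Delta_2u=-1+(1-a)^{-1}\partial_au.
\]
The gradient of $u$ is bounded because $\Omega$ is convex. So the odd extension of $u$ across both axes has bounded Laplacian and is $C^{1,1/2}$, and its gradient vanishes at the origin. Scaled Schauder estimates give $|\nabla^ju|\le C_jr^{3/2-j}$ for all $j\ge0$.

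The function $S_0=-\pi^{-1}\operatorname{Im}(\zeta^2\log\zeta)-b^2/2$ vanishes on both axes and satisfies $\Delta_2S_0=-1$. Thus the odd extension of $u-S_0$ has Laplacian $O(r^{1/2})$. By the pointwise Schauder estimate, it equals a quadratic polynomial plus $O(r^{5/2})$, and by oddness this polynomial is a multiple of $ab$. Scaled Schauder estimates now give $|\nabla^4(u-S_0)|\le Cr^{-3/2}$.

The fourth derivatives of $S_0$ are homogeneous of degree $-2$. On the diagonal, $S_0=-\pi^{-1}r^2\log r-r^2/4$, whose fourth derivative is nonzero. Returning to the variables $x$ adds only terms of size $O(r^{-3/2})$ to $\partial_e^4u$. Hence \eqref{eq:sing} holds near $z_0$ with $\lambda=2$, $\eta=0$, and $m=4$.

\emph{Nonconvex polytopes.}
Suppose that a Lipschitz polytope has no edge of opening greater than $\pi$. A generic two-dimensional plane misses its faces of dimension below $d-2$ and meets the others transversally. Each component of the section is then a polygon with no reflex angle, and so is convex. Thus, for generic $x,x',x''\in\Omega$, the inclusions $[x,x'],[x',x'']\subset\Omega$ imply $[x,x'']\subset\Omega$. Induction along generic polygonal paths shows that $\Om$, and hence $\Omega$, is convex. This completes the proof.
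\end{proof}

\end{document}
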